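# Greedy Pivoting Accelerates Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuit minimizes a smooth convex function over the span of a dictionary by selecting one atom at a time. Its $O(1/k)$ rate is affine invariant and holds in infinite dimension. The known accelerated variants lose both properties, and Locatello et al. (2018) asked whether either can be kept. We show that both can be kept at once. Our method performs Gaussian elimination on the matrix of pairings between gradients and atoms, and lets the greedy oracle choose the pivots. Suppose that the objective is $L$-smooth in some Hilbert norm, which the method need not know. To come within $\varepsilon$ of the best combination of atoms of total weight $R$, the number of oracle calls and gradients it needs is, up to logarithms, the metric entropy of the convex hull of the dictionary at scale of order $\sqrt{\varepsilon/(LR^2)}$. Previous bounds of this type required an exact refit after every atom. We prove lower bounds that match up to logarithms. When the norm is known, a simple momentum method removes the logarithms for all polynomial rates slower than $1/k^2$, and attains $O(1/k^2)$ under a nearly necessary entropy condition.

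## 1 Introduction

Many learning methods build a model from simple components. Gradient boosting adds weak classifiers [10], and greedy training of a shallow network adds neurons. Both are instances of matching pursuit (MP) [18, 21]. Given a symmetric set $\mathcal A$ of atoms and a smooth convex function $f$, MP approaches the problem

$$\min_{x\in\operatorname{lin}(\mathcal A)} f(x) \tag{1}$$

through the iteration

$$a_t=\operatorname{LMO}(\nabla f(x_{t-1})),\qquad x_t=x_{t-1}-\eta_t a_t. \tag{2}$$

Here the linear maximization oracle (LMO) returns an atom whose pairing with its argument is nearly maximal. In boosting, an LMO call is a run of the weak learner.

After $k$ steps, the error of (2) is $O(1/k)$ [18]. This bound holds in infinite dimension. It is also affine invariant, meaning that it survives any linear reparametrization of the problem. Locatello et al. obtained the faster rate $O(1/k^2)$ by adding momentum along random atoms, but gave up both properties. They left two questions open [18, Section 3]:

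1. Is finite dimension necessary for accelerated MP?
2. Is there an affine invariant accelerated rate?

The first question also matters for finite problems. In boosting, the dimension can be as large as the sample size, and the number of rounds is usually far smaller.

A classical example, recalled in Appendix A.1, shows that no rate faster than $1/k$ holds uniformly over all dictionaries. Any answer must therefore involve the size of the dictionary. We show that the right measure of size is the metric entropy of its convex hull, and that one affine invariant method attains the corresponding rate.

The main argument bounds one determinant in two ways. We enlarge the model only when Gaussian elimination finds a large pivot, so the matrix of pairings between gradients and atoms has a large determinant. Successive pivot points are joined by line searches, which forces successive rows of the matrix to be close. This makes the determinant small, so there can be only a few pivots.

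**Related work.** The rate $O(1/k)$ for smooth convex objectives is known for Frank–Wolfe, relaxed greedy and fully corrective methods [13, 25, 28]. Conditional gradient sliding [14] reduces the number of gradients to $O(\varepsilon^{-1/2})$ but makes $O(\varepsilon^{-1})$ LMO calls. Gradient pursuit [7] and blended MP [8] take gradient steps in the span of the selected atoms.

Accelerated MP [18] and its coordinate version [19] are analyzed in finite dimension. Lu et al. [20] replaced the random atom by a greedy fit to an error-corrected residual. Their rate is $O(\Theta^{-4}k^{-2})$, where $\Theta$ is the worst-case cosine between a vector and its best atom. For $n$ coordinates, $\Theta=n^{-1/2}$. For a compact set of unit atoms with infinite-dimensional span, $\Theta=0$. The affine invariant acceleration of d'Aspremont et al. [9] uses proximal steps adapted to the feasible set rather than an LMO.

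The closest results to ours concern orthogonal greedy approximation. Siegel and Xu [26] showed that it attains the entropy rate for $f(x)=\frac12\|x-u\|^2$ in a Hilbert space. Li and Siegel [17] gave a volumetric proof, whose key estimate we adapt in Lemma 3.4. Li [16] treated norm minimization in Banach spaces. These methods minimize exactly over the current span after every atom. For a general loss, that is a new convex program at each step.

Several of our tools are standard. The coupling of two sequences comes from [1, 22], and its line-search form appears in [23]. Greedy pivoting is used in cross approximation [4], empirical interpolation [3] and volume approximation [6]. The exchange step comes from barycentric spanners [2], and the cuts come from the center-of-gravity method [15].

**Contributions.**

- **An affine invariant accelerated rate in any dimension.** We attain the entropy rate, up to logarithms, for every convex objective that is smooth in some Hilbert norm. The method needs no refits, no norm and no smoothness constant. It also has a weaker guarantee for arbitrary norms.
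- **A momentum method for a known norm.** With one gradient and one LMO call per step, it attains $O(1/k^2)$ for infinite-dimensional dictionaries of small entropy.
- **Optimality.** The bounds are tight up to logarithms in the worst case, for each oracle separately. Among methods with polynomially bounded coefficients, the LMO bound is also nearly tight for every individual dictionary with polynomial covering numbers.

## 2 Accelerated Matching Pursuit Algorithms

Let $K=\operatorname{conv}(\mathcal A)$. For a vector $x$ and a linear functional $h$, write

$$\|x\|_{\mathcal A}=\inf\{r>0:x\in rK\},\qquad \|h\|_{\mathcal A^*}=\sup_{a\in\mathcal A}\langle h,a\rangle .$$

We compare with $f_R=\inf_{RK}f$, and $\gamma\in(0,1]$ denotes the accuracy of the LMO.

Both algorithms remove from the gradient the part that the current atoms explain, and pass only the residual to the LMO. Algorithm 1 works in a Hilbert space and does this by orthogonal projection.

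> **Algorithm 1: Momentum MP**
>
> **Input:** smoothness constant $L$. Set $x_0=z_0=0$ and $\Pi_0=0$. For $t=1,2,\dots$:
>
> 1. $y_t=\frac{t-1}{t+1}x_{t-1}+\frac{2}{t+1}z_{t-1}$ and $g_t=\nabla f(y_t)$.
> 2. $h_t=g_t-\Pi_{t-1}g_t$ and $a_t=\operatorname{LMO}(h_t)$.
> 3. Let $\Pi_t$ be the orthogonal projection onto $\operatorname{lin}(a_1,\dots,a_t)$.
> 4. $x_t=y_t-\frac1L\Pi_tg_t$ and $z_t=z_{t-1}-\frac{t}{2L}\Pi_{t-1}g_t$.

Algorithm 2, our main method, uses elimination instead of projection. It keeps atoms $a_1,\dots,a_J$ and linear functionals $\phi_1,\dots,\phi_J$ for which the matrix $M=[\langle\phi_i,a_j\rangle]$ is invertible. The map

$$\Phi(u)=(\langle\phi_1,u\rangle,\dots,\langle\phi_J,u\rangle)$$

assigns $J$ coordinates to every vector. A polytope $P\subset\mathbb R^J$ records where the coordinates of a good solution may lie. For $J=0$, the polytope is a point and empty linear combinations are zero. There are three subroutines.

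*Center.* A center of $P$ is a point $c$ such that every halfspace with $c$ on its boundary contains at most $2/3$ of the volume of $P$. The centroid qualifies, because Grünbaum's theorem [11] bounds this fraction by $1-1/e$. Finding a center needs no oracle calls, and can be done with high probability by random walks in polynomial time [5].

*Cut.* For $\ell=\sum_i\beta_i\phi_i$ and the current center $c$, the operation $\operatorname{Cut}(\ell)$ replaces $P$ by $\{c'\in P:\beta\cdot c'\le\beta\cdot c\}$ and increases a counter $C$ by one.

*Search.* $\operatorname{Search}(x,z,\eta)$ returns a point $y$ on the segment $[x,z]$ with

$$\langle\nabla f(y),x-y\rangle\ge-\eta,\qquad \langle\nabla f(y),z-y\rangle\ge-\eta. \tag{3}$$

To find it, let $\varphi(s)=f(x+s(z-x))$. Return $x$ if $\varphi'(0)\ge0$, and otherwise return $z$ if $\varphi'(1)\le0$. In the remaining case, bisect on the sign of $\varphi'$ until $|\varphi'(s)|\le\eta$.

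> **Algorithm 2: Pivoting MP**
>
> **Input:** radius $R$, range bound $B$, accuracy $\gamma$. Set $x=0$. For $i=1,2,\dots$, set $x\leftarrow\operatorname{Phase}(x,2^{-i}B)$.
>
> **Phase$(x,\varepsilon)$.** Set $F=f(x)$, $J=C=0$ and $P=\mathbb R^0$. While $C\le 3J\ln\frac{4(J+1)B}{\gamma\varepsilon}$:
>
> 1. Let $c$ be a center of $P$, let $w=M^{-1}c$, and let $z=\sum_jw_ja_j$, so that $\Phi(z)=c$. Put $\Lambda_J=(J+1)/\gamma$.
> 2. **If** $|w_j|>R\Lambda_J/\gamma$ for some $j$:
>    - Take $\ell\in\operatorname{lin}(\phi_1,\dots,\phi_J)$ with $\langle\ell,a_j\rangle=\operatorname{sign}(w_j)$ and $\langle\ell,a_i\rangle=0$ for $i\ne j$. Let $b=\operatorname{LMO}(\ell)$.
>    - If $\langle\ell,b\rangle>\Lambda_J$, **swap**: set $a_j\leftarrow b$. Otherwise run $\operatorname{Cut}(\ell)$.
> 3. **Else:**
>    - Let $y=\operatorname{Search}\big(x,z,\frac{\varepsilon}{4(J+1)^2}\big)$ and $g=\nabla f(y)$. If $f(y)\le F-\varepsilon$, return $y$.
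>    - Take $\ell\in\operatorname{lin}(\phi_1,\dots,\phi_J)$ that agrees with $g$ on $a_1,\dots,a_J$. Let $h=g-\ell$ and $b=\operatorname{LMO}(h)$.
>    - If $\langle h,b\rangle>\frac{\gamma\varepsilon}{4R}$, **pivot**: increase $J$ by one and set $a_J=b$, $\phi_J=h/\langle h,b\rangle$, $P\leftarrow P\times[-R/\gamma,R/\gamma]$ and $x\leftarrow y$. Otherwise run $\operatorname{Cut}(\ell)$.
>
> When the loop ends, return the point $y$ of least objective value found in this phase.

Within a phase, the point $x$ moves only at pivots.

Algorithm 2 uses only linear combinations, pairings and values of $f$. Suppose that $T$ is a surjective linear map with $T\hat{\mathcal A}=\mathcal A$, and that the two oracles return corresponding atoms. Then the runs on $(f\circ T,\hat{\mathcal A})$ and $(f,\mathcal A)$ compute the same scalars, and $T$ maps the iterates of the first run to those of the second. The method is therefore affine invariant.

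## 3 Convergence Analysis of Accelerated Matching Pursuit

### 3.1 Analytic Assumptions

**Assumption 3.1 (Approximate oracle).** We have $\mathcal A=-\mathcal A$, and $a=\operatorname{LMO}(h)$ is an atom with $\langle h,a\rangle\ge\gamma\|h\|_{\mathcal A^*}$.

**Assumption 3.2 (Convexity and smoothness).** The atoms lie in the unit ball of a normed space $(X,\|\cdot\|)$, the function $f$ is differentiable on $X$, and for all $x,y\in X$,

$$0\le D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$

We write $\|\cdot\|_*$ for the dual norm, and call the norm *Euclidean* if it comes from an inner product. For every $v\in X$,

$$f(y)+\langle\nabla f(y),x+v-y\rangle\le f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2 .$$

Optimizing over $v$ gives the standard inequality

$$\|\nabla f(x)-\nabla f(y)\|_*^2\le 2L\,D(x,y). \tag{4}$$

**Assumption 3.3 (Bounded range).** The input $B>0$ satisfies $\sup_{RK}f-f_R\le B$.

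For example, $B=2R\|\nabla f(0)\|_{\mathcal A^*}+LR^2/2$ is valid. Overestimating $B$ affects only logarithms.

We measure the dictionary in two ways. The *metric entropy* $H(r)$ is the base-two logarithm of the least number of balls of radius $r$ that cover $K$. The *Grothendieck numbers* (see [24]) are

$$\Gamma_m=\sup\Big\{\big|\det[\langle\psi_i,b_j\rangle]_{i,j\le m}\big|^{1/m}:\ \|\psi_i\|_*\le1,\ b_j\in\mathcal A\Big\}.$$

Clearly $\Gamma_m=0$ for $m>\dim\operatorname{lin}(\mathcal A)$. For a Euclidean norm, Lemma 3.4 below shows that

$$H(r)=O\big(r^{-2/(1+2\alpha)}\big)\quad\Longrightarrow\quad\Gamma_m=O(m^{-\alpha}). \tag{5}$$

### 3.2 Convergence Bound

Let $m(\varepsilon)$ be the least integer $m\ge\log_2(2/\gamma)$ such that

$$\frac{1024\,LR^2}{\gamma^2}\cdot\frac{\Gamma_m^2}{m}\le\varepsilon. \tag{6}$$

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Fix $I\ge1$, put $\varepsilon=2^{-I}B$, and suppose that $m=m(\varepsilon)$ is finite. Define*

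$$S=\sum_{i=1}^I m(2^{-i}B),\qquad \lambda=\ln\frac{4(m+1)(B+LR^2)}{\gamma\varepsilon}.$$

*After $I$ phases, Algorithm 2 holds a point $x$ with $f(x)\le f_R+\varepsilon$. It has made at most $5S\lambda$ LMO calls and $O(S\lambda^2)$ evaluations of $f$ and $\nabla f$. The point $x$ is a combination of at most $2S$ atoms, whose absolute coefficients sum to at most $m(m+1)R/\gamma^2$.*

The algorithm does not depend on the norm, so the theorem holds for all norms satisfying Assumption 3.2 simultaneously. For a Euclidean norm, Lemma 3.4 gives

$$S\le I\left\lceil H\Big(\frac{\gamma}{64R}\sqrt{\frac\varepsilon L}\Big)+\log_2\frac2\gamma\right\rceil. \tag{7}$$

If $\Gamma_m=O(m^{-\alpha})$ with $\alpha\ge0$, summing a geometric series gives $S=O(\varepsilon^{-1/(1+2\alpha)})$ for fixed $L,R,B,\gamma$. The error after $k$ LMO calls is then

$$O\Big(\big(\tfrac{\log k}{k}\big)^{1+2\alpha}\Big).$$

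This is faster than $1/k$ for every $\alpha>0$, and faster than $1/k^2$ for $\alpha>1/2$. It answers both questions of the introduction.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold in a Hilbert space. For all $u\in\operatorname{lin}(\mathcal A)$ and $k\ge1$, Algorithm 1 satisfies*

$$f(x_k)-f(u)\le\frac{2L}{k(k+1)}\Big(\|u\|^2+\frac{\|u\|_{\mathcal A}^2}{\gamma^2}\sum_{m=1}^k\Gamma_m^2\Big). \tag{8}$$

The sum in (8) is at most $\min\{k,\dim\operatorname{lin}(\mathcal A)\}$. The rate is $O(k^{-1-2\alpha})$ if $\Gamma_m=O(m^{-\alpha})$ with $\alpha<1/2$. It is $O(k^{-2})$ whenever $\sum_m\Gamma_m^2<\infty$.

For the lower bounds, a *span method* is a possibly randomized method whose evaluation points and output lie in the span of the atoms returned so far. It is *norm-free* if it starts with a gradient evaluation and all its LMO queries are linear combinations of gradients already evaluated. Both algorithms are span methods, and Algorithm 2 is norm-free.

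**Theorem 3.3.** *In a Hilbert space, let $f^u(x)=\frac L2\|x-u\|^2$.*

*(i) For every $\alpha\ge0$ and $k\ge1$, there are a dictionary with $\Gamma_m\le m^{-\alpha}$ for all $m$, an exact LMO, and $u\in RK$ with the following property. Every span method with at most $k$ LMO calls, and every norm-free span method with at most $k$ gradient evaluations, outputs a point $x$ with*

$$f^u(x)\ge\tfrac14LR^2(2k)^{-1-2\alpha}.$$

*(ii) Let $\mathcal A$ be any dictionary in the unit ball that can be covered by $(Q/r)^p$ balls of radius $r$, for all $r\le1$. Let $W\ge1$ and $\delta=\sqrt{2\varepsilon/(LR^2)}\le1$. Suppose that for every $u\in RK$, some combination $x$ of $k$ atoms, with absolute coefficients summing to at most $WR$, has $f^u(x)\le\varepsilon$. Then*

$$k\ge\frac{H(3\delta)}{p\log_2(QW/\delta)+\log_2(3Wk/\delta)} .$$

Part (ii) matches (7) up to logarithms and the constant in the radius. For these dictionaries, a rate of $O(1/k^2)$ with polynomially bounded coefficients requires $H(r)=O(r^{-1}\log(1/r))$. Conversely, $H(r)=O(r^{-1}/\log(1/r))$ gives $\Gamma_m^2=O(1/(m\log^2m))$ by Lemma 3.4, and then Algorithm 1 has rate $O(1/k^2)$.

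**Remark.** In dimension $n$, we may take $\|\cdot\|=\|\cdot\|_{\mathcal A}$, so that $L$ is the affine invariant constant $L_{\mathcal A}$ of [18]. For fixed $\gamma$, Theorem 3.1 then gives $O(n\lambda^2)$ LMO calls, as one expects of a cutting-plane method. The theorem is of most interest when $m(\varepsilon)$ is much smaller than $n$.

### 3.3 Proof

We first relate determinants to entropy, following the volume comparison in [17].

**Lemma 3.4.** *If $H(r)\le m$, then $\Gamma_m\le2mr$. For a Euclidean norm this improves to $\Gamma_m\le2\sqrt m\,r$, and $\Gamma_m\le1$ holds without any entropy condition.*

*Proof.* Take $\psi_i$ and $b_j$ as in the definition of $\Gamma_m$, and let $\Delta$ be the absolute determinant. Define $Tx=(\langle\psi_i,x\rangle)_{i\le m}$, and let $E$ be the image of the unit ball under $T$. The set $T(K)$ contains $\operatorname{conv}\{\pm Tb_j\}$, which has volume $2^m\Delta/m!$. It is covered by $2^m$ translates of $rE$. Hence

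$$\Delta\le m!\,r^m\operatorname{vol}(E).$$

Since $E\subseteq[-1,1]^m$, the first claim follows.

In the Euclidean case, represent the $\psi_i$ by vectors in the completion of $X$. By Hadamard's inequality, their Gram determinant is at most one. Thus $\operatorname{vol}(E)\le\omega_m$, the volume of the unit ball of $\mathbb R^m$. Stirling's bounds give

$$m!\,\omega_m\le\frac e{\sqrt\pi}\Big(\frac{2\pi m}e\Big)^{m/2}\le(2\sqrt m)^m\qquad(m\ge2),$$

and $1!\,\omega_1=2$. This proves the second claim. Finally, $\Delta^2$ is at most the product of the Gram determinants of the $\psi_i$ and the $b_j$, and each of these is at most one. ∎

The next three lemmas concern a single call $\operatorname{Phase}(x,\varepsilon)$ with $\varepsilon\le B/2$. A cut retains at least a third of the volume of $P$, so a center always exists.

**Lemma 3.5.** *Throughout the phase, $\|\phi_i\|_{\mathcal A^*}\le1/\gamma$ and $|\det M|\ge1$. The number of swaps made so far is at most the current value of $J$.*

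*Proof.* The first claim follows from Assumption 3.1 and the normalization of $\phi_i$.

At a pivot, $h$ vanishes on the old atoms. The new last row of $M$ is therefore $(0,\dots,0,1)$, and the determinant is unchanged. At a swap, $\langle\ell,b\rangle$ equals the $j$-th entry of $M^{-1}\Phi(b)$ up to sign. By Cramer's rule, the swap multiplies $|\det M|$ by $\langle\ell,b\rangle>\Lambda_J>1$. The empty determinant is one, so $|\det M|\ge1$. In particular, $w$ and $\ell$ are well defined.

Let $s_j$ be the number of swaps made so far in dimension $j$. Fix $q\le J$, and consider the latest moment at which the dimension was $q$. At that moment,

$$\prod_{j=1}^q\Lambda_j^{s_j}\le|\det M|\le q!\,\gamma^{-q}\le\prod_{j=1}^q\Lambda_j .$$

Thus all partial sums of the sequence $(1-s_j)\ln\Lambda_j$ are nonnegative. The weights $1/\ln\Lambda_j$ are positive and decreasing, so summation by parts gives $\sum_{j\le J}(1-s_j)\ge0$. ∎

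The following lemma is the source of the acceleration.

**Lemma 3.6.** *The phase makes at most $m(\varepsilon)$ pivots.*

*Proof.* Let $m=m(\varepsilon)$, and suppose that pivot number $m+1$ has just been made. Let $y_0$ be the input point. For $1\le j\le m+1$, let $y_j$, $g_j$ and $p_j$ be the values of $y$, $g$ and $\langle h,b\rangle$ at pivot $j$.

The search that produced $y_{j+1}$ started from $x=y_j$, with $J=j$. The first inequality in (3) gives

$$D(y_j,y_{j+1})\le f(y_j)-f(y_{j+1})+\frac{\varepsilon}{4(j+1)^2},\qquad 0\le j\le m .$$

The phase did not return at $y_{m+1}$, so $f(y_0)-f(y_{m+1})<\varepsilon$. Summing, we obtain $\sum_{j=0}^mD(y_j,y_{j+1})\le2\varepsilon$. By (4), $\sum_{j=1}^m\|g_{j+1}-g_j\|_*^2\le4L\varepsilon$. The inequality of arithmetic and geometric means now gives

$$\prod_{j=1}^m\|g_{j+1}-g_j\|_*\le\Big(\frac{4L\varepsilon}m\Big)^{m/2}. \tag{9}$$

Let $G$ be the matrix obtained by evaluating the $m+1$ functionals

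$$\phi_1,\quad g_2-g_1,\quad\dots,\quad g_{m+1}-g_m$$

on the current atoms. By construction, $g_j-p_j\phi_j\in\operatorname{lin}(\phi_1,\dots,\phi_{j-1})$, and swaps do not change the functionals. Hence $G$ is the product of a lower triangular matrix with diagonal $(1,p_2,\dots,p_{m+1})$ and the matrix $M$. Lemma 3.5 and the pivot rule give

$$|\det G|\ge\prod_{j=2}^{m+1}p_j>\Big(\frac{\gamma\varepsilon}{4R}\Big)^m. \tag{10}$$

For an upper bound, expand $\det G$ along its first row, whose entries have absolute value at most $1/\gamma$. Each minor is bounded using the definition of $\Gamma_m$ and (9). Since $m\ge\log_2(2/\gamma)$, we have $(m+1)/\gamma\le4^m$, and so

$$|\det G|\le\frac{m+1}\gamma\,\Gamma_m^m\Big(\frac{4L\varepsilon}m\Big)^{m/2}\le\Big(8\Gamma_m\sqrt{\frac{L\varepsilon}m}\Big)^m. \tag{11}$$

Together, (10) and (11) give $\gamma^2\varepsilon<1024\,LR^2\Gamma_m^2/m$, which contradicts (6). ∎

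Every iteration pivots, swaps, cuts or returns. Lemmas 3.5 and 3.6 bound the pivots and swaps, and the loop condition then bounds the cuts. So the phase terminates.

**Lemma 3.7.** *If the input satisfies $f(x)\le f_R+2\varepsilon$, then the output satisfies $f(y)\le f_R+\varepsilon$.*

*Proof.* This is immediate if the phase returns in Step 3. Otherwise, suppose for a contradiction that every point found by Search has $f(y)>f_R+\varepsilon$. There is at least one such point, because the first iteration enters Step 3. Let

$$U=\{u\in RK:f(u)\le f_R+\varepsilon/2\}.$$

We claim that every call $\operatorname{Cut}(\ell)$ satisfies

$$\langle\ell,u\rangle<\langle\ell,z\rangle\qquad\text{for all }u\in U. \tag{12}$$

For a cut in Step 2, Assumption 3.1 gives $\|\ell\|_{\mathcal A^*}\le\Lambda_J/\gamma$. Therefore

$$\langle\ell,u\rangle\le R\Lambda_J/\gamma<|w_j|=\langle\ell,z\rangle.$$

For a cut in Step 3, we have $\|h\|_{\mathcal A^*}\le\varepsilon/(4R)$ and $\langle h,z\rangle=0$. By convexity and the second inequality in (3),

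$$\begin{aligned}\langle\ell,z-u\rangle&=\langle g,z-y\rangle+\langle g,y-u\rangle+\langle h,u\rangle\\&\ge-\frac\varepsilon4+f(y)-f(u)-\frac\varepsilon4>0 .\end{aligned}$$

This proves (12). Since $U$ is nonempty, every cut has $\ell\ne0$. In particular, no cut is made while $J=0$.

By (12), cuts preserve the inclusion $\Phi(U)\subseteq P$. Pivots preserve it because $|\langle\phi_J,u\rangle|\le R/\gamma$, and swaps change neither $\Phi$ nor $P$. Each cut passes through a center, so

$$\operatorname{vol}(P)\le(2/3)^C(2R/\gamma)^J .$$

Choose $u_0\in RK$ with $f(u_0)\le f_R+\varepsilon/4$, and let $\rho=\varepsilon/(4B)$. Convexity and Assumption 3.3 show that $(1-\rho)u_0+\rho RK\subseteq U$. Hence $P$ contains a translate of $\rho R\operatorname{conv}\{\pm\Phi(a_j)\}$, and

$$\operatorname{vol}(P)\ge\frac{(2\rho R)^J|\det M|}{J!}\ge\Big(\frac{2\rho R}J\Big)^J .$$

The two volume bounds imply $C\ln(3/2)\le J\ln\frac{4JB}{\gamma\varepsilon}$. Since $1/\ln(3/2)<3$, the loop condition never fails. This contradicts termination. ∎

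**Proof of Theorem 3.1.** Initially $f(0)\le f_R+B$. By Lemma 3.7 and induction, the output of phase $i$ has value at most $f_R+2^{-i}B$.

Put $m_i=m(2^{-i}B)\le m$. Phase $i$ makes at most $m_i$ pivots, $m_i$ swaps and $3m_i\lambda+1$ cuts, each with one LMO call. Since $\lambda>2$, their total is at most $5m_i\lambda$. At most one further iteration returns without an LMO call. Atoms enter only at pivots and swaps, so at most $2S$ atoms enter overall.

Every $z$ passed to Search has absolute coefficient sum at most $Z=m(m+1)R/\gamma^2$. All points $x$ and $y$ are convex combinations of these points and $0$, so they obey the same bound. In every search, $\varphi'$ is therefore $4LZ^2$-Lipschitz, and the tolerance is at least $\varepsilon/(4(m+1)^2)$. Bisection takes

$$O\Big(\log\Big(2+\frac{LZ^2(m+1)^2}\varepsilon\Big)\Big)=O(\lambda)$$

evaluations, which gives the remaining count. ∎

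**Proof of Theorem 3.2.** Let $d_t=\|a_t-\Pi_{t-1}a_t\|$. Put $v_t=(a_t-\Pi_{t-1}a_t)/d_t$ if $d_t>0$, and $v_t=0$ otherwise. Let $q_t=\langle g_t,v_t\rangle$. Then

$$\langle h_t,a_t\rangle=q_td_t,\qquad\|\Pi_tg_t\|^2=\|\Pi_{t-1}g_t\|^2+q_t^2. \tag{13}$$Set $\tau_t=t/(2L)$ and $A_t=t(t+1)/(4L)$, so that $A_ty_t=A_{t-1}x_{t-1}+\tau_tz_{t-1}$. Convexity and $\langle h_t,z_{t-1}\rangle=0$ give

$$\begin{aligned}A_t\big(f(y_t)-f(u)\big)-A_{t-1}\big(f(x_{t-1})-f(u)\big)&\le\tau_t\langle g_t,z_{t-1}-u\rangle\\&=\tau_t\langle\Pi_{t-1}g_t,z_{t-1}-u\rangle-\tau_t\langle h_t,u\rangle .\end{aligned}$$

The first term on the last line equals

$$\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2+\tfrac12\tau_t^2\|\Pi_{t-1}g_t\|^2.$$

By Assumption 3.1 and (13), the second term is at most

$$\frac{\tau_t\|u\|_{\mathcal A}\,q_td_t}\gamma\le\frac{\tau_t^2q_t^2}2+\frac{\|u\|_{\mathcal A}^2d_t^2}{2\gamma^2}.$$

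Smoothness gives $f(x_t)\le f(y_t)-\|\Pi_tg_t\|^2/(2L)$. Since $\tau_t^2\le A_t/L$, this decrease absorbs both terms containing $\tau_t^2$. Summing over $t$,

$$A_k\big(f(x_k)-f(u)\big)\le\frac{\|u\|^2}2+\frac{\|u\|_{\mathcal A}^2}{2\gamma^2}\sum_{t=1}^kd_t^2 .$$

For any indices $t_1<\dots<t_m$, the matrix $[\langle v_{t_i},a_{t_j}\rangle]$ is triangular with diagonal entries $d_{t_i}$. Hence $\prod_id_{t_i}\le\Gamma_m^m$. In particular, the $m$-th largest of $d_1,\dots,d_k$ is at most $\Gamma_m$, and (8) follows. ∎

## 4 Applications

Consider the risk $f(x)=\mathbb E\,\mathrm{loss}(x(\xi),\zeta)$ of a predictor $x$, where $(\xi,\zeta)$ is drawn from an empirical or population distribution. Suppose that the loss is convex and $L$-smooth in the prediction, as the logistic and Huber losses are. Then $f$ is convex and $L$-smooth in the $L_2$ norm of the input distribution. We fix $\gamma$ and write $\kappa=LR^2/\varepsilon$.

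### 4.1 Entropy of Standard Dictionaries

*Boosting.* Let the atoms be the members of a $\{\pm1\}$-valued class of VC dimension $V\ge1$, together with their negatives. Under every distribution, their $L_2$ covering numbers are $O_V(r^{-2V})$ [12]. A bounded class with $L_2$ covering numbers $O(r^{-p})$ has convex hull entropy $O(r^{-2p/(p+2)})$ [29, Theorem 2.6.9]. So (5) holds with $\alpha=1/(2V)$.

Algorithm 2 therefore needs $\tilde O_V(\kappa^{V/(V+1)})$ weak-learner calls and gradients, independently of the sample size. For $V\ge2$, Algorithm 1 attains the same count without logarithms.

*Shallow networks.* On the unit ball of $\mathbb R^d$ with $d\ge2$, take the atoms $\pm(\omega\cdot\xi+b)_+^s$, where $|\omega|=1$, $|b|\le2$ and $s\ge1$ is an integer, rescaled by a common constant. Under the uniform distribution, $H(r)\asymp r^{-2d/(d+2s+1)}$ [27].

Algorithm 2 then needs $\tilde O(\kappa^{d/(d+2s+1)})$ calls. For ReLU units in the plane, its error is $\tilde O(k^{-5/2})$ and that of Algorithm 1 is $O(k^{-2})$, although the span is infinite dimensional.

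### 4.2 Oracle Calls Saved

The table compares bounds in infinite dimension, for a Euclidean norm with $\Gamma_m=O(m^{-\alpha})$ and $0<\alpha\ne1/2$. Here $N=\kappa^{1/(1+2\alpha)}$. The analyses in [18, 20] give no accelerated bound for this class. In the third row, we grant the fully corrective method the atom count of [17, 26] and perform each refit by a cutting-plane method.

| Method | LMO calls | Gradients | Affine invariant |
|---|---|---|---|
| Frank–Wolfe [13] | $O(\kappa)$ | $O(\kappa)$ | yes |
| Sliding [14] | $O(\kappa)$ | $O(\sqrt\kappa)$ | no |
| Fully corrective | $O(N)$ | $\tilde O(N^2)$ | yes |
| Algorithm 1 | $O(N+\sqrt\kappa)$ | $O(N+\sqrt\kappa)$ | no |
| Algorithm 2 | $\tilde O(N)$ | $\tilde O(N)$ | yes |
| Lower bound for norm-free methods | $\Omega(N)$ | $\Omega(N)$ | |

Up to logarithms, the entire run of Algorithm 2 uses as many gradients as one refit.

## 5 Conclusion

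Matching pursuit can be accelerated in infinite dimension by an affine invariant method. For objectives that are smooth in a Hilbert norm, and dictionaries with polynomial covering numbers, the attainable rate is governed by the entropy of the convex hull.

Our results count oracle calls in exact arithmetic. An iteration of Algorithm 2 needs much more computation than one of plain MP, and its output need not lie in $RK$. For non-Euclidean norms, Lemma 3.4 loses a factor $\sqrt m$, and we do not claim that the resulting bound is optimal. We also do not know whether the logarithms in Theorem 3.1 can be removed.

## A Appendix

### A.1 Toy Example

We prove Theorem 3.3(i) by rescaling the standard sparsity example (see [13]). Let $e_1,\dots,e_{2k}$ be the standard basis of $\mathbb R^{2k}$, and set

$$\sigma=(2k)^{-\alpha},\qquad\mathcal A=\{\pm\sigma e_j\},\qquad u=\frac{R\sigma}{2k}\sum_{j=1}^{2k}e_j\in RK .$$

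By Lemma 3.4 and scaling, $\Gamma_m\le\sigma\le m^{-\alpha}$ for $m\le2k$. For larger $m$, we have $\Gamma_m=0$. Every $x$ supported on at most $k$ coordinates satisfies

$$f^u(x)\ge\frac L2\,k\Big(\frac{R\sigma}{2k}\Big)^2=\frac14LR^2(2k)^{-1-2\alpha}.$$

This proves the claim for $k$ LMO calls.

For the gradient count, let the LMO break ties by the smallest index. We show by induction that, after $t\ge1$ gradient evaluations, a norm-free span method has received only atoms of index at most $t$.

The first gradient is evaluated at $0$. By the induction hypothesis, the first $t$ gradients are evaluated at points supported on indices below $t$. Each of these gradients has equal entries at indices $t,\dots,2k$, and so does every linear combination of them. The LMO therefore returns an index at most $t$, however often it is called. After $k$ gradient evaluations, the output is again supported on at most $k$ coordinates. ∎

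### A.2 Lower Bound for a Given Dictionary

We prove Theorem 3.3(ii) by the counting argument used for shallow networks in [27]. After scaling, take $R=1$. By hypothesis, every $u\in K$ is within distance $\delta$ of some $\sum_{j=1}^kw_ja_j$ with $\sum_j|w_j|\le W$.

Cover $\mathcal A$ by at most $(QW/\delta)^p$ balls of radius $\delta/W$. By projecting, we may assume that their centers lie in the unit ball. Replace each $a_j$ by the center of a ball containing it, and round each $w_j$ toward zero to a multiple of $\delta/k$. Each of these two operations moves the sum by at most $\delta$.

Each rounded coefficient takes at most $3Wk/\delta$ values. Thus $K$ is covered by at most

$$\Big[\Big(\frac{QW}\delta\Big)^p\,\frac{3Wk}\delta\Big]^k$$

balls of radius $3\delta$. Taking logarithms completes the proof. ∎
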